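\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{hyperref}
\usepackage[margin=1in]{geometry}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\divv}{div}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Oc}{\Omega_{\rm ctrl}}
\newcommand{\Oo}{\Omega_{\rm obs}}
\newcommand{\Eo}{\mathcal{E}_{\rm obs}}
\newcommand{\K}{\mathcal{K}_\omega}

\title{Sharp Long-Time Limits for Cloaking Electromagnetic Pulses\\ in Vacuum with Separable Controls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much is lost in source cloaking for the time-dependent Maxwell's equations when the control must be separable, $z(x,t)=u(x)a(t)$.
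We consider a current pulse in free space that leaves no charge behind, any bounded open control region, and an observation region that avoids the control region and contains the exterior of a ball.
We compute the limit of the optimal value per unit time as the horizon $T$ and the lead time of the control tend to infinity.
For a fixed regularization parameter $\alpha$, separable controls leave an explicit fraction of the radiated energy.
This fraction is positive for generic pulses, is at most one half, and can equal one half.
For sums of two separable controls the limit is zero.
For generic pulses, separable controls close the gap if and only if $\log(1/\alpha)/(T\log T)\to\infty$, and we give the exact limit throughout the transition.
Up to a geometric factor, the lower bound also holds for the unnormalized optimal value on a fixed bounded domain, provided a spherical shell around the currents is observed and the medium is vacuum up to its outer radius.
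\end{abstract}

\section{Introduction}

Active shielding uses auxiliary currents to cancel the field of an unwanted source.
The simplest devices feed one time signal into a fixed current pattern.
A general space-time current requires a separate signal at every point, so it is important to know what this additional freedom achieves.

In this paper, we study this question for the source-cloaking problem of Antil, Owusu-Agyemang, Khandelwal, Adriazola, and Ridzal~\cite{AOKAR}.
The objective is
\begin{equation}\label{eq:obj}
J(z):=\int_{-\tau}^T\Eo(t)\,dt+\frac{\alpha}{2}\|z\|_Z^2,
\qquad
\Eo(t):=\frac12\int_{\Oo}\big(\varepsilon E\cdot E+\mu^{-1}B\cdot B\big)\,dx,
\end{equation}
with $Z:=L^2(-\tau,T;H(\curl;\Oc))$, and the fields solve
\begin{equation}\label{eq:state}
\left\{
\begin{aligned}
&\varepsilon\,\partial_tE-\curl(\mu^{-1}B)+\sigma E=I+\chi_{\Oc}\curl z&&\text{in }\Omega\times(-\tau,T),\\
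&\partial_tB+\curl E=0&&\text{in }\Omega\times(-\tau,T),\\
&E\times\nu=0&&\text{on }\partial\Omega\times(-\tau,T),\\
&E(-\tau)=B(-\tau)=0&&\text{in }\Omega.
\end{aligned}
\right.
\end{equation}
The source $I$ is a pulse that starts at time $0$, and $\tau\ge0$ is the lead time of the control.
We take the two regularization weights of~\cite{AOKAR} equal, as in the experiments there.
The optimal value with $r$ signals is
\[
V_r:=\inf\Big\{J(z):\ z(x,t)=\sum_{i=1}^r u_i(x)a_i(t),\ \ u_i\in H(\curl;\Oc),\ a_i\in L^2(-\tau,T)\Big\}.
\]
Both the profiles $u_i$ and the signals $a_i$ may depend on the source.
Thus $V_0=J(0)$, and $V_1$ is the value over \emph{separable} controls.
We write $V_\infty:=\min_ZJ$ for the value studied in~\cite{AOKAR}.
That work motivates the use of $Z$ by a computation in which a separable control cloaks poorly~\cite[Figure~1]{AOKAR}.

Our answer is expressed through the far-field spectrum of the source,
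\begin{equation}\label{eq:G}
G(\omega,\theta):=-\frac{i\omega}{4\pi}\,\Pi_\theta\int_\R\int_{\R^3}e^{-i\omega(t-\theta\cdot x)}I(x,t)\,dx\,dt,
\qquad \omega>0,\ \theta\in S^2,
\end{equation}
where $\Pi_\theta$ is the orthogonal projection onto $\theta^\perp$.
The radiated energy is $W:=\frac1\pi\int_0^\infty\int_{S^2}|G|^2\,d\theta\,d\omega$.
With the dot denoting the bilinear product on $\mathbb C^3$, we set
\begin{equation}\label{eq:lambda}
\lambda(\omega):=\frac1{2\pi}\left(\int_{S^2}|G(\omega,\theta)|^2d\theta-\Big|\int_{S^2}G(\omega,\theta)\cdot G(\omega,-\theta)\,d\theta\Big|\right),
\qquad
\Phi(\beta):=\inf_{|A|\le\beta}\int_{(0,\infty)\setminus A}\lambda\,d\omega .
\end{equation}
The infimum is over measurable sets of frequencies.
We take limits along sequences $(T,\tau,\alpha)$ with
\begin{equation}\label{eq:regime}
T\to\infty,\qquad \alpha>0\text{ bounded},\qquad \frac{\pi\log(1/\alpha)}{2\,T\log T}\to\beta\in[0,\infty].
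\end{equation}
The case $\beta=0$ includes fixed $\alpha$, and also $\alpha=e^{-CT}$ for any constant $C>0$.

\paragraph{Main contributions.}
We obtain three results.
First, consider a pulse that leaves no charge behind and is observed everywhere outside a ball in free space (Assumptions~\ref{ass:data} and~\ref{ass:free}).
If \eqref{eq:regime} holds and $\tau\to\infty$, then
\begin{equation}\label{eq:main}
\frac{V_0}{T}\to W,\qquad \frac{V_1}{T}\to\Phi(\beta),\qquad \frac{V_r}{T}\to0\quad(2\le r\le\infty);
\end{equation}
see Theorem~\ref{thm:main}.
These limits do not depend on the control region.
Second, we show that $\Phi(0)\le W/2$, that equality occurs, and that for an open dense set of pulses $\Phi(\beta)>0$ for all finite $\beta$.
In this regime, therefore, the advantage of space-time controls is generic.
It never exceeds half of the uncontrolled value, two signals capture all of it, and it disappears exactly when $\beta=\infty$.
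Third, we prove $\liminf V_1\ge c\,\Phi(\beta)$, with an explicit $c>0$, on a fixed bounded domain that is vacuum up to and including an observed shell (Theorem~\ref{thm:lower}).
Rough media and absorbing layers are allowed outside the shell.
This yields an instance of the problem in~\cite{AOKAR}, with $\tau=0$, where $V_\infty\le C\alpha$, whereas $V_1$ stays away from zero for large $T$ as long as $\log(1/\alpha)=O(T\log T)$.
On fixed domains we do not prove a matching upper bound.

\paragraph{Relation to prior work.}
Separable controls for the full Maxwell system were analyzed by Bommer and Yousept~\cite{BY}.
To our knowledge, the numerical comparison in~\cite{AOKAR} is the only earlier evidence on their cloaking performance.
The closest quantitative study of actuator rank that we know is by Tr\'elat and Zuazua~\cite{TZ}.
They optimize the worst-case controllability Gramian of finite-dimensional systems, and show in particular that for cyclic skew-symmetric dynamics the relative rank-one gap vanishes as $T\to\infty$.
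Here the target is known in advance, the system is infinite-dimensional, and the gap persists.
Exact active cloaking by an enclosing layer~\cite{Miller} and approximate cloaking by small devices~\cite{GMO} are well established, and related density arguments for time-dependent fields appear in~\cite{GS}.
These works place no restriction on the number of signals.

Several of our tools are classical.
We use the translation representation of Lax and Phillips~\cite{LP}.
The symmetry behind $\lambda$ is Friedel's law~\cite{Friedel}, and Lemma~\ref{lem:ellipse} is the polarization ellipse~\cite[\S1.4]{BW} in a Hilbert space.
They bound the energy radiated over all time, but they do not by themselves bound $J$, because a separable control can postpone its unwanted radiation beyond $T$.
Our main task is to find the exact price of this postponement.
The lower bound combines a codimension count with a Bessel inequality argument in the style of Li and Yau~\cite{LY}.
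The construction uses nonradiating currents~\cite{DW} and the approximation of a causal filter by undamped oscillators, as in Sandberg, Delvenne, and Doyle~\cite{SDD}.
Its large cost is akin to that of superoscillations~\cite{FK}.

\paragraph{Organization.}
Section~\ref{sec:background} contains the assumptions and the facts we need about far fields.
Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:upper} constructs controls that attain them in free space.
Section~\ref{sec:examples} gives extremal examples.
Appendix~\ref{app} verifies the far-field identities.

\section{Background and preliminaries}\label{sec:background}

Let $D_R:=\{x\in\R^3:|x|<R\}$.
Currents, controls, and fields are real, and currents are extended by zero outside their domains.

\begin{assumption}[Source and control region]\label{ass:data}
Throughout, $R,\ell>0$ are fixed, and
\begin{itemize}
\item $\Oc\subset D_R$ is open and nonempty;
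\item $I\in L^2(D_R\times(0,\ell))^3$ leaves no charge behind, that is, $\divv\int_0^\ell I\,dt=0$ in $\R^3$.
\end{itemize}
\end{assumption}

We work in one of the following two settings.

\begin{assumption}[Free space]\label{ass:free}
$\Omega=\R^3$, $\varepsilon=\mu=1$, $\sigma=0$, and $\Oo$ is a measurable set with $\R^3\setminus\overline{D_R}\subset\Oo\subset\R^3\setminus\Oc$.
\end{assumption}

\begin{assumption}[Fixed domain]\label{ass:bounded}
$\Omega$ is a bounded Lipschitz domain containing $\overline{D_{R'}}$ for some $R'>R$, and $\Oo\supset D_{R'}\setminus\overline{D_R}$.
The tensors $\varepsilon,\mu,\sigma$ are symmetric and in $L^\infty$, with $\varepsilon,\mu$ uniformly positive and $\sigma\ge0$.
In $D_{R'}$ we have $\varepsilon=\mu=1$ and $\sigma=0$.
\end{assumption}

Under Assumption~\ref{ass:bounded}, system \eqref{eq:state} has a unique weak solution, continuous in time with values in $L^2$~\cite[Theorem~2]{Antil}.
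By finite speed of propagation, the free-space problem coincides with the vacuum problem on any bounded Lipschitz domain containing $\overline{D_{R+\tau+T}}$.
After a shift of time, both settings are therefore cases of the problem in~\cite{AOKAR}.

We write $\hat a(\omega):=\int e^{-i\omega t}a(t)\,dt$.
Let $\mathcal H$ be the complex Hilbert space of square-integrable tangential fields on $S^2$, and put
\[
[g,h]:=\int_{S^2}g(\theta)\cdot h(-\theta)\,d\theta,
\qquad
\mathcal H_0:=\{g\in\mathcal H:\ g(-\theta)=\overline{g(\theta)}\}.
\]
Then $\mathcal H=\mathcal H_0\oplus i\mathcal H_0$.
On $\mathcal H_0$ the inner product is real and equals $[\cdot,\cdot]$.
For a real, compactly supported $v\in L^2(\R^3)^3$ and $\omega\in\R$, define
\[
(\K v)(\theta):=\frac{\omega}{4\pi}\,\Pi_\theta\int_{\R^3}e^{i\omega\theta\cdot x}v(x)\,dx .
\]
Since $v$ is real, $\K v\in\mathcal H_0$. We extend $\K$ complex-linearly.

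\begin{definition}[Far field]
For $v,v'$ as above and $j\in L^1(\R;L^2(D_R)^3)$, we define the following functions of $(s,\theta)\in\R\times S^2$:
\[
f_v:=-\frac1{4\pi}\,\partial_s\,\Pi_\theta\int_{x\cdot\theta=-s}v\,dS,
\qquad
\mathcal T(v,v'):=f_v-\theta\times f_{v'},
\qquad
F_j(s):=\int_\R f_{j(t)}(s-t)\,dt .
\]
\end{definition}

If $v$ is supported in $\overline{D_R}$, then $f_v$ vanishes for $|s|>R$.
The Fourier transforms in $s$ are $\hat f_v=-i\K v$ and $\hat F_j=-i\K\hat j(\omega)$; in particular, $\hat F_I=G$.
We denote the $L^2$ norms on $\R\times S^2$, $(-\infty,s)\times S^2$, and $(s,\infty)\times S^2$ by $\|\cdot\|$, $\|\cdot\|_{<s}$, and $\|\cdot\|_{>s}$.
Since $F_j$ is real,
\begin{equation}\label{eq:planch}
\|F_j\|^2=\frac1\pi\int_0^\infty\|\hat F_j(\omega)\|_{\mathcal H}^2\,d\omega .
\end{equation}
Let $\mathbb P$ be the orthogonal projection onto the divergence-free fields in $L^2(\R^3)^3$.
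The next lemma is a form of the Lax--Phillips representation and is proved in Appendix~\ref{app}.

\begin{lemma}[Far fields and energy]\label{lem:far}
\leavevmode
\begin{enumerate}[(i)]
\item $\|\mathcal T(v,v')\|^2=\frac12(\|\mathbb Pv\|_{L^2}^2+\|\mathbb Pv'\|_{L^2}^2)$. In particular, $\|F_j\|\le2^{-1/2}\|j\|_{L^1(\R;L^2)}$.
\item Let $(E,B)$ start from rest at a finite time and solve $\partial_tE-\curl B=j$, $\partial_tB+\curl E=j'$ in $\R^3$, where $j,j'\in L^1(\R;L^2)$ are supported in a fixed ball. Then
\[
\mathcal T(E(t),B(t))(s-t)=\int_{-\infty}^t\mathcal T(j(t'),j'(t'))(s-t')\,dt' .
\]
\item In (ii), let $j'=0$ and let $j$ be supported in $\overline{D_R}$. Then the energy outside $D_R$ at time $t$ is at least $\|F_j\|_{<t-R}^2$. If also $\divv\int_\R j\,dt=0$, the total energy tends to $\|F_j\|^2$ as $t\to\infty$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Polarization ellipse]\label{lem:ellipse}
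There are measurable functions $\zeta(\omega)\in\mathbb C$ and $p(\omega),q(\omega)\in\mathcal H_0$ such that $|\zeta|=1$, $G=\zeta(p+iq)$, and
\[
\min_{c\in\mathbb C,\ e\in\mathcal H_0}\|G(\omega)-ce\|_{\mathcal H}^2=\|q(\omega)\|_{\mathcal H}^2=\pi\lambda(\omega).
\]
\end{lemma}

\begin{proof}
Let $\zeta$ be the principal square root of $[G,G]/|[G,G]|$, with $\zeta=1$ where $[G,G]=0$.
Write $\bar\zeta G=p+iq$ with $p,q\in\mathcal H_0$. Then
\[
|[G,G]|=\|p\|^2-\|q\|^2+2i\langle p,q\rangle,
\qquad
\|G\|^2=\|p\|^2+\|q\|^2 .
\]
Hence $p\perp q$, $\|p\|\ge\|q\|$, and $\|q\|^2=\pi\lambda$.
For a unit vector $e\in\mathcal H_0$ we have $|\langle G,e\rangle|^2=\langle p,e\rangle^2+\langle q,e\rangle^2\le\|p\|^2$.
The squared distance from $G$ to $\mathbb Ce$ is therefore at least $\|q\|^2$, and $\zeta p$ attains this value.
\end{proof}

By \eqref{eq:lambda}, $\Phi(0)=\int_0^\infty\lambda\le W/2$.
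Moreover, $\Phi(\beta)=\int_\beta^\infty\lambda^*$, where $\lambda^*$ is the decreasing rearrangement of $\lambda$.
So $\Phi$ is continuous and nonincreasing on $[0,\infty]$, with $\Phi(\infty)=0$.
The bathtub principle~\cite[Theorem~1.14]{LL} gives
\begin{equation}\label{eq:bathtub}
0\le\varrho\le T,\quad\int_0^\infty\varrho\,d\omega\le T\beta
\qquad\Longrightarrow\qquad
\int_0^\infty\lambda\varrho\,d\omega\le T\big(\Phi(0)-\Phi(\beta)\big).
\end{equation}

\section{Lower bounds for separable controls}\label{sec:lower}

A separable current $va$ has $\hat F_{va}(\omega)=-i\hat a(\omega)\K v$, a complex multiple of an element of $\mathcal H_0$.
Lemma~\ref{lem:ellipse} and \eqref{eq:planch} thus give
\begin{equation}\label{eq:alltime}
\|F_{I+va}\|^2\ge\Phi(0).
\end{equation}
The objective, however, sees only the radiation emitted before time $T$.
To localize \eqref{eq:alltime}, we convolve the current in time with filters that make $a$ vanish to order $m$ at $T$.
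The filtered signal can be switched off at $T$ with an error of order $C^m/m!$, and the constraint removes only $m$ dimensions from the space of filters.

\subsection{A finite-horizon inequality}

Define
\[
Q_R(T,\alpha):=\inf_{v,a}\left\{\int_0^T\|F_{I+va}\|_{<t-R}^2\,dt+\frac\alpha2\|v\|_{L^2}^2\|a\|_{L^2}^2\right\},
\]
where $v\in L^2(D_R)^3$ and $a\in L^2(\R)$ has compact support.

\begin{proposition}[Finite-horizon bound]\label{prop:key}
Let Assumption~\ref{ass:data} hold. Let $m\ge1$ be an integer, $N,d>0$, and $T>2R+\ell+2d$.
Set $\Lambda:=N+1+2m/d$ and $\vartheta:=(2R\Lambda)^m/m!$. If $2R\vartheta\le\sqrt\alpha$, then
\begin{equation}\label{eq:key}
Q_R(T,\alpha)\ge(T-2R-\ell-2d-2)\int_0^N\lambda\,d\omega-T\big(\Phi(0)-\Phi(\pi m/T)\big).
\end{equation}
Moreover, $\liminf Q_R(T,\alpha)/T\ge\Phi(\beta)$ along every sequence satisfying \eqref{eq:regime}.
\end{proposition}

\begin{proof}
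Fix $v$ and $a$, and put $h:=F_{I+va}$ and $T_0:=T-2R-\ell$.

\smallskip\noindent\emph{Step 1 (the filters).}
Let $\eta$ be the convolution of $\chi_{[0,T_0-d]}$ with $m$ copies of $\frac md\chi_{[0,d/m]}$, as in~\cite[\S1.3]{Hormander}.
Then $0\le\eta\le1$, $\eta$ is supported in $[0,T_0]$, and $\eta=1$ on $[d,T_0-d]$. Also
\[
|\hat\eta(\xi)|\le2/|\xi|,\qquad\|\eta^{(k)}\|_{L^\infty}\le(2m/d)^k\quad(0\le k\le m).
\]
Let $X$ be the space of real $y\in L^2(\R)$ with $\hat y$ supported in $[-N-1,N+1]$.
For $y\in X$, Leibniz's rule gives $\|(\eta y)^{(m)}\|_{L^2}\le\Lambda^m\|y\|_{L^2}$.
Hence $c_y:=a*(\eta y)$ is a compactly supported $C^m$ function with $|c_y^{(m)}|\le\Lambda^m\|a\|_{L^2}\|y\|_{L^2}$.
The closed subspace
\[
Y:=\{y\in X:\ c_y^{(k)}(T)=0\text{ for }0\le k<m\}
\]
has codimension at most $m$ in $X$.
Let $\{y_k\}$ be an orthonormal basis of $Y$, and set $\psi_k:=\eta y_k$ and $c_k:=a*\psi_k$.
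For $|t-T|\le2R$, Taylor's theorem shows that the functional $y\mapsto c_y(t)$ has norm at most $\vartheta\|a\|_{L^2}$ on $Y$. Thus
\begin{equation}\label{eq:flat}
\sum_kc_k(t)^2\le\vartheta^2\|a\|_{L^2}^2\qquad\text{for }|t-T|\le2R.
\end{equation}

\smallskip\noindent\emph{Step 2 (Bessel's inequality).}
For almost every $(s,\theta)$, Bessel's inequality applied to each component gives
$\sum_k|(h*\psi_k)(s,\theta)|^2\le\int_0^T|h(s-t,\theta)|^2dt$.
We integrate over $s<T-R$ and $\theta\in S^2$, and replace $t$ by $T-t$, to obtain
\begin{equation}\label{eq:bessel}
\sum_k\|h*\psi_k\|_{<T-R}^2\le\int_0^T\|h\|_{<t-R}^2\,dt .
\end{equation}

\smallskip\noindent\emph{Step 3 (switching off at time $T$).}
Let $c_k^-:=\chi_{(-\infty,T)}c_k$ and $h_k:=F_I*\psi_k+F_{vc_k^-}$.
We have $h*\psi_k=F_I*\psi_k+F_{vc_k}$, and $f_v$ is supported in $|s|\le R$. So $h_k=h*\psi_k$ for $s<T-R$.
For $s>T-R=T_0+\ell+R$, the term $F_I*\psi_k$ vanishes, and $F_{vc_k^-}$ depends only on the values of $c_k$ in $(T-2R,T)$.
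Lemma~\ref{lem:far}(i), the Cauchy--Schwarz inequality, and \eqref{eq:flat} give
\[
\sum_k\|h_k\|_{>T-R}^2
\le R\|v\|_{L^2}^2\int_{T-2R}^T\sum_kc_k^2\,dt
\le2R^2\vartheta^2\|v\|_{L^2}^2\|a\|_{L^2}^2
\le\frac\alpha2\|v\|_{L^2}^2\|a\|_{L^2}^2 .
\]
On the other hand, $\hat h_k=\hat\psi_kG-i\widehat{c_k^-}\,\K v$ with $\K v\in\mathcal H_0$.
By Lemma~\ref{lem:ellipse} and Plancherel's theorem, $\|h_k\|^2\ge\int_0^\infty\lambda|\hat\psi_k|^2d\omega$.
Together with \eqref{eq:bessel}, these bounds yield
\begin{equation}\label{eq:trace}
\int_0^T\|h\|_{<t-R}^2\,dt+\frac\alpha2\|v\|_{L^2}^2\|a\|_{L^2}^2
\ge\sum_k\|h_k\|^2\ge\int_0^\infty\lambda\varrho_Y\,d\omega,
\qquad\varrho_Y:=\sum_k|\widehat{\eta y_k}|^2 .
\end{equation}

\smallskip\noindent\emph{Step 4 (counting dimensions).}
Define $\varrho_\perp$ in the same way from an orthonormal basis of the orthogonal complement of $Y$ in $X$.
By Parseval's identity, $\varrho_Y(\omega)+\varrho_\perp(\omega)$ is the squared norm of the projection of $\eta(t)e^{i\omega t}$ onto $X+iX$. That is,
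\[
\varrho_Y(\omega)+\varrho_\perp(\omega)=\frac1{2\pi}\int_{|\xi|\le N+1}|\hat\eta(\xi-\omega)|^2d\xi .
\]
This is at most $\|\eta\|_{L^2}^2\le T$ for every $\omega$. For $0\le\omega\le N$ it is at least
\[
\|\eta\|_{L^2}^2-\frac1{2\pi}\int_{|\xi|>1}\frac4{\xi^2}\,d\xi\ge T_0-2d-2 .
\]
The function $\varrho_\perp$ is a sum of at most $m$ even functions, each with integral at most $2\pi$ over $\R$.
Hence $0\le\varrho_\perp\le T$ and $\int_0^\infty\varrho_\perp\le\pi m$.
We insert $\varrho_Y=(\varrho_Y+\varrho_\perp)-\varrho_\perp$ into \eqref{eq:trace} and apply \eqref{eq:bathtub} to $\varrho_\perp$. This proves \eqref{eq:key}.

\smallskip\noindent\emph{Step 5 (passage to the limit).}
There is nothing to prove if $\beta=\infty$.
Otherwise, fix $\beta'>\beta$, $\delta\in(0,\frac12)$, and $N$, and take $m=\lfloor\beta'T/\pi\rfloor$ and $d=\delta T$.
Then $\Lambda$ stays bounded. Stirling's formula and \eqref{eq:regime} give
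\[
\log\frac1{2R\vartheta}=\frac{\beta'}\pi T\log T+O(T),
\qquad
\log\frac1{\sqrt\alpha}=\frac{\beta+o(1)}\pi T\log T .
\]
So \eqref{eq:key} eventually applies, and $\liminf Q_R/T\ge(1-2\delta)\int_0^N\lambda-\Phi(0)+\Phi(\beta')$.
It remains to let $\delta\to0$, $N\to\infty$, and $\beta'\downarrow\beta$.
\end{proof}

\subsection{Lower bounds for the optimal value}

\begin{theorem}[Lower bounds]\label{thm:lower}
Let Assumption~\ref{ass:data} and \eqref{eq:regime} hold, with arbitrary lead times $\tau\ge0$.
\begin{enumerate}[(a)]
\item Under Assumption~\ref{ass:free}, $\ \liminf V_1/T\ge\Phi(\beta)$.
\item Under Assumption~\ref{ass:bounded}, $\ \liminf V_1\ge c\,\Phi(\beta)$, where $c:=(R'-R)^2/(2R')$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $z=ua$ and $T>\ell$. The total current is $j=I+va$ with $v:=\chi_{\Oc}\curl u$, and $\|v\|_{L^2}\|a\|_{L^2}\le\|z\|_Z$.

\smallskip\noindent\emph{Free space.}
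By Lemma~\ref{lem:far}(iii), $\Eo(t)\ge\|F_j\|_{<t-R}^2$. Hence $V_1\ge Q_R(T,\alpha)$, and Proposition~\ref{prop:key} gives (a).

\smallskip\noindent\emph{Fixed domain.}
Let $\kappa(x)$ equal $1$ in $D_R$, vanish outside $D_{R'}$, and be affine in $|x|$ in between.
We test the weak form of \eqref{eq:state} with $\kappa$ times a smooth field.
Since the medium is vacuum in $D_{R'}$, this shows that
\[
\partial_t(\kappa E)-\curl(\kappa B)=j-\nabla\kappa\times B,
\qquad
\partial_t(\kappa B)+\curl(\kappa E)=\nabla\kappa\times E
\qquad\text{in }\R^3\times(-\tau,T).
\]
Put $g_t:=\mathcal T(-\nabla\kappa\times B(t),\nabla\kappa\times E(t))$.
This function is supported in $|s|\le R'$, and $\|g_t\|^2\le\Eo(t)/(R'-R)^2$ by Lemma~\ref{lem:far}(i).
The function $\mathcal T(\kappa E(T),\kappa B(T))$ is also supported in $|s|\le R'$.
Lemma~\ref{lem:far}(ii) at time $T$ therefore gives
\[
F_j(s)=-\int_{-\tau}^Tg_t(s-t)\,dt\qquad\text{for }s<T-R'.
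\]
For each $s$, the integrand vanishes outside a time interval of length $2R'$. By the Cauchy--Schwarz inequality,
\[
\frac1T\int_0^T\|F_j\|_{<t-R'}^2\,dt\le\|F_j\|_{<T-R'}^2\le2R'\int_{-\tau}^T\|g_t\|^2dt\le\frac1c\int_{-\tau}^T\Eo\,dt .
\]
For $T\ge c$ it follows that $V_1\ge(c/T)\,Q_{R'}(T,\alpha)$.
Assumption~\ref{ass:data} also holds with $R'$ in place of $R$, so Proposition~\ref{prop:key} gives (b).
\end{proof}

\section{Asymptotically optimal controls}\label{sec:upper}

In this section, Assumptions~\ref{ass:data} and~\ref{ass:free} hold.
We first construct a control with two signals.
It approximately cancels the major axis $p$ at all frequencies and the minor axis $q$ on a prescribed set $A$.
We then merge the two signals into one, at a cost governed by $|A|$.

\subsection{Controls with two signals}

\begin{lemma}[Density of profiles]\label{lem:dense}
Let $S\subset(0,\infty)$ be a compact interval.
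The functions $\omega\mapsto\K\curl u$, with $u\in C_c^\infty(\Oc)^3$, are dense in the real Hilbert space $L^2(S;\mathcal H_0)$.
\end{lemma}

\begin{proof}
Let $g$ be orthogonal to all these functions, and put
\[
\Psi(x):=\int_S\int_{S^2}\omega\,e^{i\omega\theta\cdot x}\,\overline{g(\omega,\theta)}\,d\theta\,d\omega .
\]
Then $\int\Psi\cdot\curl u\,dx=0$ for all $u\in C_c^\infty(\Oc)^3$, so $\curl\Psi=0$ in $\Oc$.
Since $\Psi$ is analytic, $\curl\Psi=0$ in $\R^3$.
Uniqueness of the Fourier transform gives $\theta\times g=0$. As $g$ is tangential, $g=0$.
\end{proof}

Let $A\subset(0,\infty)$ be compact, and let $\gamma\in C_c^\infty(0,\infty)$ be real with $\gamma=1$ on $A$.
If $A=\emptyset$, we take $\gamma=0$. Set
\[
\phi(t):=-\frac2\pi\int_0^\infty\gamma(\omega)\sin(\omega t)\,d\omega,
\qquad
\phi_+:=\chi_{(0,\infty)}\phi .
\]
Then $\phi$ is an odd Schwartz function with $\hat\phi=2i\gamma$ on $(0,\infty)$.
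The odd part of $\phi_+$ is $\phi/2$. Hence $\hat\phi_+$ is bounded and $\operatorname{Im}\hat\phi_+=\gamma$ on $(0,\infty)$.

\begin{lemma}[Two signals]\label{lem:two}
For every $\delta>0$ there are $u_1,u_2\in C_c^\infty(\Oc)^3$ and $b\in C_c^\infty(\R)$ such that $z_0:=u_1b+u_2(\phi_+*b)$ satisfies
\[
\|F_{I+\curl z_0}\|\le\Big(\int_{(0,\infty)\setminus A}\lambda\,d\omega\Big)^{1/2}+3\delta .
\]
\end{lemma}

\begin{proof}
Choose a compact interval $S\subset(0,\infty)$ that contains $A$ and outside which the $L^2$ norm of $G$ is less than $\delta$.
By Lemma~\ref{lem:dense}, we can approximate $\chi_Aq$ by $\K\curl u_2$, and $p-(\operatorname{Re}\hat\phi_+)\chi_Aq$ by $\K\curl u_1$.
Since $\gamma=1$ on $A$, we can thus arrange that
\[
H(\omega):=\K\curl u_1+\hat\phi_+(\omega)\,\K\curl u_2
\]
is within $\delta$ of $p+i\chi_Aq$ in $L^2(S;\mathcal H)$.
The function $H$ is bounded on $(0,\infty)$, because $u_1$ and $u_2$ are test functions.
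The Fourier transforms of real test functions are dense in $L^2(0,\infty;\mathbb C)$.
So we can next choose $b$ such that $(i\hat b-\chi_S\zeta)H$ has norm less than $\delta$ in $L^2(0,\infty;\mathcal H)$.
Then $\hat F_{I+\curl z_0}=G-i\hat bH$ is within $3\delta$ of $i\zeta\chi_{S\setminus A}q$.
The claim follows from \eqref{eq:planch} and $\|q\|_{\mathcal H}^2=\pi\lambda$.
\end{proof}

\subsection{Merging two signals into one}

Let $\mathcal L:=\curl\curl$.

\begin{lemma}[Exchange of derivatives]\label{lem:exchange}
Let $u\in C_c^\infty(\Oc)^3$, let $a\in C^\infty(\R)$ vanish for $t\le-\tau$, and let $P$ be a real polynomial.
Then the controls $(P(\mathcal L)u)\,a$ and $u\,P(-\partial_t^2)a$ generate the same fields outside $\Oc$.
\end{lemma}

\begin{proof}
The fields $E=a'\curl u$ and $B=-a\,\mathcal Lu$ start from rest and vanish outside $\Oc$. They satisfy
\[
\partial_tB+\curl E=0,\qquad\partial_tE-\curl B=\curl\big(ua''+(\mathcal Lu)a\big).
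\]
This proves the claim for $P(\xi)=\xi$. The general case follows by induction and linearity.
\end{proof}

\begin{lemma}[Cost of one signal]\label{lem:one}
Let $z_0$ be as in Lemma~\ref{lem:two}, with $b$ supported in $[-t_0,t_0]$, and let $\tau\ge t_0$.
Let $U\subset(0,\infty)$ be a nonempty finite union of bounded open intervals that contains the support of $\gamma$.
For all large $T$ there are smooth controls $z_T$ and $\tilde z_T$, compactly supported in $\Oc$ and vanishing for $t\le-t_0$, such that
\begin{enumerate}[(i)]
\item $z_T$ is separable and generates the same fields as $\tilde z_T$ outside $\Oc$;
\item $\|\curl(\tilde z_T-z_0)\|_{L^1(-\infty,T;L^2)}\to0$ as $T\to\infty$;
\item $\log\|z_T\|_Z\le\big(|U|/\pi+o(1)\big)\,T\log T$.
\end{enumerate}
\end{lemma}

\begin{proof}
Constants in this proof may depend on $z_0$, $\gamma$, $U$, and $\Oc$, but not on $T$ or $\tau$.

\smallskip\noindent\emph{Step 1 (a family of oscillators).}
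Let $T':=T+\sqrt T$, and let $\omega_1,\dots,\omega_n$ be the points of $(2\pi/T')\mathbb Z$ in $U$.
Then $n=(|U|/(2\pi)+o(1))\,T$. Put
\[
s_k(t):=\chi_{(0,\infty)}(t)\,\frac{\sin\omega_kt}{\omega_k},
\qquad
\gamma_k:=-\frac{4\omega_k\gamma(\omega_k)}{T'},
\qquad
\phi_T:=\sum_{k=1}^n\gamma_ks_k .
\]
We have $\sum_k|\gamma_k|\le C$.
By Poisson's summation formula, $\phi_T(t)=\sum_{l\in\mathbb Z}\phi(t+lT')$ for $t>0$. For $\sqrt T>t_0$ this implies
\begin{equation}\label{eq:poisson}
\|\phi_T-\phi_+\|_{L^1(0,T+t_0)}\le\int_{|t|\ge\sqrt T-t_0}|\phi(t)|\,dt\longrightarrow0 .
\end{equation}

\smallskip\noindent\emph{Step 2 (the signal).}
Define
\[
a:=s_1*\dots*s_n*b,
\qquad
P_1(\xi):=\prod_{k=1}^n(\omega_k^2-\xi),
\qquad
P_2(\xi):=\sum_{k=1}^n\gamma_k\prod_{l\ne k}(\omega_l^2-\xi).
\]
The signal $a$ is smooth and vanishes for $t\le-t_0$.
Since $s_k$ is the causal fundamental solution of $\partial_t^2+\omega_k^2$,
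\begin{equation}\label{eq:P}
P_1(-\partial_t^2)a=b,\qquad P_2(-\partial_t^2)a=\phi_T*b .
\end{equation}
For $t>0$ we have $|s_k(t)|\le t$, and hence $|s_1*\dots*s_n|(t)\le t^{2n-1}/(2n-1)!\le e^t$.
Therefore $|a|\le Ce^T$ on $(-\infty,T)$.

\smallskip\noindent\emph{Step 3 (the profile).}
Choose $r_0>0$ smaller than the distance from the supports of $u_1,u_2$ to $\R^3\setminus\Oc$.
Let $\rho\in C_c^\infty(D_{r_0})$ be an even probability density, and let $M_n$ be convolution with $n^3\rho(nx)$.
Its $n$th power $M_n^n$ has a kernel supported in $D_{r_0}$, so $u_{i,n}:=M_n^nu_i\in C_c^\infty(\Oc)^3$.
The symbol $\hat\rho(\xi/n)^n$ is bounded by $1$, and it tends to $1$ pointwise because $\nabla\hat\rho(0)=0$.
Hence $u_{i,n}\to u_i$ in $H(\curl;\R^3)$. Set
\[
z_T:=\big(P_1(\mathcal L)u_{1,n}+P_2(\mathcal L)u_{2,n}\big)\,a,
\qquad
\tilde z_T:=u_{1,n}b+u_{2,n}(\phi_T*b).
\]
Lemma~\ref{lem:exchange} and \eqref{eq:P} give (i).
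The convergence of $u_{i,n}$, together with \eqref{eq:poisson} and Young's inequality, gives (ii).

\smallskip\noindent\emph{Step 4 (the cost).}
Since $|\xi|^2|\hat\rho(\xi/n)|\le Cn^2$, each operator $(\omega_k^2-\mathcal L)M_n$ has norm at most $Cn^2$ on $H(\curl;\R^3)$, while $M_n$ has norm at most $1$.
These operators commute. So the profile of $z_T$ has norm at most $C(Cn^2)^n$.
With Step~2 we obtain $\log\|z_T\|_Z\le2n\log n+O(T)$, which is (iii).
\end{proof}

\subsection{The limit of the optimal value}

\begin{theorem}[Sharp long-time limit]\label{thm:main}
Let Assumptions~\ref{ass:data} and~\ref{ass:free} hold.
Along every sequence that satisfies \eqref{eq:regime} and $\tau\to\infty$,
\[
\lim\frac{V_0}T=W,\qquad\lim\frac{V_1}T=\Phi(\beta)\le\frac W2,\qquad\lim\frac{V_r}T=0\quad(2\le r\le\infty).
\]
\end{theorem}

\begin{proof}
The first limit follows from Lemma~\ref{lem:far}(iii): without control, $\Eo(t)$ lies between $\|F_I\|_{<t-R}^2$ and the total energy, and both tend to $W$.
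In view of Theorem~\ref{thm:lower}(a), only upper bounds remain to be proved.

\smallskip\noindent\emph{Step 1 (controls independent of $T$).}
Fix $A$, $\gamma$, and $\delta$, and take $z_0$ from Lemma~\ref{lem:two}. Eventually $\tau\ge t_0$.
The total energy $\mathcal E_0(t)$ generated by $I+\curl z_0$ is bounded and vanishes for $t\le-t_0$.
By Lemma~\ref{lem:far}(iii), it tends to $\|F_{I+\curl z_0}\|^2$.
Since $\alpha\|z_0\|_Z^2$ is bounded,
\[
\limsup J(z_0)/T\le\|F_{I+\curl z_0}\|^2 .
\]
Letting $\delta\to0$ and letting $A$ exhaust $(0,\infty)$ gives $V_2/T\to0$, and hence $V_r/T\to0$ for all $r\ge2$.
For $A=\emptyset$ the control $z_0=u_1b$ is separable, so $\limsup V_1/T\le\Phi(0)$. This settles the case $\beta=0$.

\smallskip\noindent\emph{Step 2 (the case $\beta>0$).}
Let $A\subset(0,\infty)$ be compact with $|A|<\beta$.
Choose $U\supset A$ as in Lemma~\ref{lem:one} with $|U|<\beta$, and choose $\gamma$ supported in $U$.
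By Lemma~\ref{lem:one}(iii) and \eqref{eq:regime},
\[
\limsup\frac{\log(\alpha\|z_T\|_Z^2)}{T\log T}\le\frac2\pi\big(|U|-\beta\big)<0,
\]
so $\alpha\|z_T\|_Z^2\to0$.
The control $z_T$ generates the same fields in $\Oo$ as $\tilde z_T$.
The energy inequality for the current $\curl(\tilde z_T-z_0)$ then gives, for the control $z_T$ and all $t\le T$,
\[
\Eo(t)^{1/2}\le\mathcal E_0(t)^{1/2}+2^{-1/2}\|\curl(\tilde z_T-z_0)\|_{L^1(-\infty,T;L^2)} .
\]
The last term tends to zero, and $\Eo(t)=0$ for $t\le-t_0$.
Therefore $\limsup V_1/T\le\|F_{I+\curl z_0}\|^2$.
Letting $\delta\to0$ gives $\limsup V_1/T\le\int_{(0,\infty)\setminus A}\lambda$.
By inner regularity and the continuity of $\Phi$, the infimum of this bound over compact $A$ with $|A|<\beta$ is $\Phi(\beta)$.
\end{proof}

\begin{remark}
\rm
The controls $z_T$ only postpone the radiation that they appear to cancel.
If $z_T$ is switched off at time $T$, then by \eqref{eq:alltime} the energy radiated over all time is still at least $\Phi(0)$.
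\end{remark}

\section{Examples}\label{sec:examples}

\subsection{Example 1: the fraction one half is attained}

Let $v\in C_c^\infty(D_R)^3$ be even or odd with $\curl v\ne0$, and let $0\ne b\in C_c^\infty(0,\ell)$.
Consider the current of equal electric and magnetic polarization densities $vb$,
\begin{equation}\label{eq:extremal}
I_*:=v\,b'+(\curl v)\,b .
\end{equation}
Its time integral is a curl, so Assumption~\ref{ass:data} holds.
With $k:=\K v$ we have $\K\curl v=-i\omega\,\theta\times k$, and thus $G=\omega\hat b\,(k-\theta\times k)$.
The field $k$ is tangential and satisfies $k(-\theta)=\pm k(\theta)$. Hence
\[
G(\omega,\theta)\cdot G(\omega,-\theta)=\pm\omega^2\hat b^2\big(k\cdot k-(\theta\times k)\cdot(\theta\times k)\big)=0 .
\]
Moreover, $\|G\|_{\mathcal H}^2=2\omega^2|\hat b|^2\|k\|_{\mathcal H}^2$ is a product of analytic functions of $\omega$, none of which vanishes identically.
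Therefore $\Phi(0)=W/2>0$.

\begin{corollary}[Generic pulses]\label{cor:generic}
The sources with $\Phi(0)>0$ form an open dense subset, in the $L^2$ norm, of the sources allowed by Assumption~\ref{ass:data}.
For each of them, $\Phi(\beta)>0$ for all $\beta<\infty$.
In the setting of Theorem~\ref{thm:main}, such a source satisfies $V_1/V_0\to0$ if and only if $\log(1/\alpha)/(T\log T)\to\infty$.
\end{corollary}

\begin{proof}
Put $\Delta_I(\omega):=\|G\|_{\mathcal H}^4-|[G,G]|^2$. Then $\lambda(\omega)>0$ exactly when $\Delta_I(\omega)>0$.
Since $I$ has compact support, $\Delta_I$ is real analytic in $\omega$.
So either $\lambda\equiv0$, or $\lambda>0$ almost everywhere and $\Phi(\beta)>0$ for all finite $\beta$.
For fixed $\omega$, the map $I\mapsto\Delta_I(\omega)$ is continuous, which gives openness.
Now fix $\omega$ with $\Delta_{I_*}(\omega)>0$.
The polynomial $s\mapsto\Delta_{I+sI_*}(\omega)$ has leading term $\Delta_{I_*}(\omega)s^4$, so it has at most four zeros. This gives density.
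The last statement follows from Theorem~\ref{thm:main}.
\end{proof}

\subsection{Example 2: dipoles and separable sources}

Let $I=\rho(|x|)\,(b_1(t)e_1+b_2(t)e_2)$, where $\rho(|x|)$ is a test function on $D_R$, the vectors $e_1,e_2$ are orthonormal, and $b_1,b_2\in L^2(0,\ell)$ have mean zero.
The fields $\K(\rho e_1)$ and $\K(\rho e_2)$ are orthogonal in $\mathcal H_0$ and have equal norms. Wherever $G\ne0$, it follows that
\[
\frac{\pi\lambda}{\|G\|_{\mathcal H}^2}=\frac12\left(1-\frac{|\hat b_1^2+\hat b_2^2|}{|\hat b_1|^2+|\hat b_2|^2}\right).
\]
This ratio is $0$ at frequencies of linear polarization and $\frac12$ at frequencies of circular polarization.

More generally, Lemma~\ref{lem:ellipse} gives $\lambda\equiv0$ whenever the pulse is itself separable.
The sources in the experiments of~\cite{AOKAR} have this product form, although they stay switched on.
Our lower bounds therefore do not explain the particular gap in~\cite[Figure~1]{AOKAR}.
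For pulses of product form, Theorem~\ref{thm:main} shows that no gap remains in the limit.

\subsection{Example 3: a gap on a fixed domain}

Let Assumption~\ref{ass:bounded} hold with $\tau=0$, $\Oo=\Omega\setminus\overline{D_R}$, and $\Oc=D_R\setminus\overline{D_{R/2}}$.
In \eqref{eq:extremal} take $v=\curl w\ne0$, with $w\in C_c^\infty(D_{R/2})^3$ even.
Then $\curl v\ne0$, and $I_*=\curl\mathbf m$ with $\mathbf m:=wb'+vb$.

The usual enclosing-layer construction (compare~\cite{Miller}) cloaks this source exactly.
Let $\Xi$ be the retarded solution of $(\partial_t^2-\Delta)\Xi=\mathbf m$ in $\R^3$, and let $\kappa\in C_c^\infty(D_R)$ equal $1$ near $\overline{D_{R/2}}$.
By Huygens' principle, the smooth control
\[
z:=(\partial_t^2-\Delta)(\kappa\Xi)-\mathbf m
\]
is supported in $\Oc\times[0,\ell+2R]$.
The solution of \eqref{eq:state} is $E=\partial_t\curl(\kappa\Xi)$, $B=-\curl\curl(\kappa\Xi)$, and it vanishes in $\Oo$.
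Hence $V_\infty\le C\alpha$, with $C$ independent of $T$.
In contrast, Theorem~\ref{thm:lower}(b) and Corollary~\ref{cor:generic} give
\[
\liminf V_1\ge\frac{(R'-R)^2}{2R'}\,\Phi(\beta)>0
\]
along every sequence satisfying \eqref{eq:regime} with $\beta<\infty$.

\appendix

\section{Auxiliary Results}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:far}]
\emph{(i).}
Plancherel's theorem, first in $s$ and then in $\R^3$, gives
\[
\|f_v\|^2=\frac1{2\pi}\int_\R\|\K v\|_{\mathcal H}^2\,d\omega
=\frac1{16\pi^3}\int_{\R^3}\Big|\Pi_{\xi/|\xi|}\int_{\R^3}e^{i\xi\cdot x}v\,dx\Big|^2d\xi
=\frac12\|\mathbb Pv\|_{L^2}^2 .
\]
Under $(s,\theta)\mapsto(-s,-\theta)$, the function $f_v$ is odd and $\theta\times f_{v'}$ is even, so the two are orthogonal.
Also $|\theta\times f_{v'}|=|f_{v'}|$. This proves the identity, and Minkowski's inequality gives the bound on $F_j$.

\smallskip\noindent\emph{(ii).}
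The fields have compact support at each time. Put $g(t):=\K E(t)-\theta\times\K B(t)$.
We use $\K\curl v=-i\omega\,\theta\times\K v$, and $\theta\times(\theta\times k)=-k$ for tangential $k$.
Maxwell's equations become
\[
\partial_tg=i\omega g+\K j-\theta\times\K j' .
\]
Hence $e^{-i\omega t}g(t)=\int_{-\infty}^te^{-i\omega t'}(\K j-\theta\times\K j')(t')\,dt'$.
After multiplication by $-i$, this is the Fourier transform in $s$ of the asserted identity.

\smallskip\noindent\emph{(iii).}
Let $j_t:=\chi_{(-\infty,t)}j$. By (ii), $\mathcal T(E(t),B(t))(s-t)=F_{j_t}(s)$, and $F_{j_t}(s)=F_j(s)$ for $s<t-R$.
Split $(E(t),B(t))$ into its parts inside and outside $D_R$.
The image of the inner part under $\mathcal T$ vanishes for $s<-R$.
Applying (i) to the outer part bounds $\|F_j\|_{<t-R}^2$ by the energy outside $D_R$.

Finally, $\mathbb PB=B$ and $\partial_t(1-\mathbb P)E=(1-\mathbb P)j$. By (i), the total energy at time $t$ therefore equals
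\[
\|F_{j_t}\|^2+\frac12\Big\|(1-\mathbb P)\int_{-\infty}^tj\,dt'\Big\|_{L^2}^2 .
\]
As $t\to\infty$, the first term tends to $\|F_j\|^2$. The second tends to zero if $\int_\R j\,dt$ is divergence free.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Antil}
H.~Antil.
Well-posedness and approximation of weak solutions to time dependent Maxwell's equations with $L^2$-data.
arXiv:2510.20752, 2025.

\bibitem{AOKAR}
H.~Antil, Y.~Owusu-Agyemang, R.~Khandelwal, J.~Adriazola, and D.~Ridzal.
Structure-preserving optimal control of Maxwell's equations with applications to source cloaking.
arXiv:2605.00212, 2026.

\bibitem{BY}
V.~Bommer and I.~Yousept.
Optimal control of the full time-dependent Maxwell equations.
\emph{ESAIM Math. Model. Numer. Anal.}, 50:237--261, 2016.

\bibitem{BW}
M.~Born and E.~Wolf.
\emph{Principles of Optics}.
Cambridge University Press, 7th edition, 1999.

\bibitem{DW}
A.~J. Devaney and E.~Wolf.
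Radiating and nonradiating classical current distributions and the fields they generate.
\emph{Phys. Rev. D}, 8:1044--1047, 1973.

\bibitem{FK}
P.~J. S.~G. Ferreira and A.~Kempf.
Superoscillations: faster than the Nyquist rate.
\emph{IEEE Trans. Signal Process.}, 54:3732--3740, 2006.

\bibitem{Friedel}
G.~Friedel.
Sur les sym\'etries cristallines que peut r\'ev\'eler la diffraction des rayons R\"ontgen.
\emph{C. R. Acad. Sci. Paris}, 157:1533--1536, 1913.

\bibitem{GS}
R.~Griesmaier and S.~Senapati.
Localizing acoustic and electromagnetic waves in space and time.
arXiv:2603.01728, 2026.

\bibitem{GMO}
F.~Guevara Vasquez, G.~W. Milton, and D.~Onofrei.
Active exterior cloaking for the 2D Laplace and Helmholtz equations.
\emph{Phys. Rev. Lett.}, 103:073901, 2009.

\bibitem{Hormander}
L.~H\"ormander.
\emph{The Analysis of Linear Partial Differential Operators I}.
Springer, 2nd edition, 1990.

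\bibitem{LP}
P.~D. Lax and R.~S. Phillips.
\emph{Scattering Theory}.
Academic Press, 1967.

\bibitem{LY}
P.~Li and S.-T. Yau.
On the Schr\"odinger equation and the eigenvalue problem.
\emph{Comm. Math. Phys.}, 88:309--318, 1983.

\bibitem{LL}
E.~H. Lieb and M.~Loss.
\emph{Analysis}.
American Mathematical Society, 2nd edition, 2001.

\bibitem{Miller}
D.~A.~B. Miller.
On perfect cloaking.
\emph{Opt. Express}, 14:12457--12466, 2006.

\bibitem{SDD}
H.~Sandberg, J.-C. Delvenne, and J.~C. Doyle.
On lossless approximations, the fluctuation-dissipation theorem, and limitations of measurements.
\emph{IEEE Trans. Automat. Control}, 56:293--308, 2011.

\bibitem{TZ}
E.~Tr\'elat and E.~Zuazua.
Optimal actuator design across ranks and control horizons.
arXiv:2609.37081, 2026.

\end{thebibliography}

\end{document}
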